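# Sharp isometry and orthogonality conditions for non-convex block-sparse recovery with coherent tight frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Yang, Ha, Ai and Tian proved that ℓ₂/ℓ_q-analysis, $0<q\le1$, robustly recovers signals with nearly block $k$-sparse frame coefficients if $\delta_{k_1}+t\theta_{k_1,k_2}<1$ and $0\le 8(k_1-k)\le k_2$. They asked for sharp conditions. Their orthogonality constant $\theta$ allows overlapping supports, and we use this to obtain a larger recovery region. For $k\le k_1\le k_2$ and $k_2>k$, it suffices that

$$\theta_{k_1,k_2}^2<\kappa+\frac{(\kappa-\delta_{k_1})_+^2}{1-\kappa},$$

where $\kappa$ is an explicit function of $q$, $k_1/k$ and $k_2/k$. As a condition uniform in $k$, this is sharp for every $q$ when $k_2\ge4k_1-2k$ and $\delta_{k_1}\ge\kappa/(2-\kappa)$. In the same sense we find the sharp threshold on $\theta_{k_1,k_2}$ without any isometry assumption, whenever $\min(k_1,k_2)\le k$ or $|k_1-k_2|\ge2k$. For fixed ratios of the orders, the constants in our error bound do not grow with $k$.

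**Keywords:** Block sparsity, Tight frames, ℓ₂/ℓ_q-analysis, Restricted orthogonality constant, Sharp recovery condition

## 1 Introduction

Compressed sensing [1, 2] seeks a signal $f\in\mathbb R^{\tilde n}$ from data $y=\Phi f+e$, where $\Phi\in\mathbb R^{\tilde m\times\tilde n}$, $\tilde m<\tilde n$ and $\|e\|_2\le\epsilon$. Many signals become sparse only after analysis in a redundant tight frame $\Psi\in\mathbb R^{\tilde n\times n}$, normalized here by $\Psi\Psi^T=I$. Candès et al. [3] showed that recovery remains possible however coherent the frame is, and Wang et al. [4] treated coefficients that occur in blocks.

Split $x\in\mathbb R^n$ into blocks $x[1],\dots,x[m]$ of length $d$, and call $x$ block $k$-sparse if at most $k$ blocks are non-zero. With $\|x\|_{2,q}^q=\sum_i\|x[i]\|_2^q$, the ℓ₂/ℓ_q-analysis problem is

$$\min_{g}\ \|\Psi^Tg\|_{2,q}\quad\text{subject to}\quad\|y-\Phi g\|_2\le\epsilon. \tag{1}$$

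Luo et al. [5] proved robust recovery by (1) under the conditions $0\le8(k_1-k)\le k_2$ and

$$\delta_{k_1}+t\,\theta_{k_1,k_2}<1. \tag{2}$$

The constants $\delta$ and $\theta$ are recalled in Section 2. With $P_q=(q/2)^{q/(2-q)}-(q/2)^{2/(2-q)}$, their coefficient is

$$t=\sqrt{\frac{k_2}{k_1}}\left[2^{1/q-1}\Big(\frac{k_1}{k_2}\Big)^{1/q}+P_q-(1+2^{1/q-1})\Big(\frac{k_1-k}{k_2}\Big)^{1/q}\right].$$

Their work continues the $\ell_1$ estimates of [6, 7] and leaves sharp conditions as an open problem.

Several sharp results are known for $\Psi=I$ and $d=1$. For $q=1$, Cai and Zhang [8] proved that $\delta_k+\theta_{k,k}<1$ is sharp for the classical orthogonality constant, which tests only disjoint supports. They also treated orders $k_1\le k$. The sharp bound on $\delta_{k_1}$ alone is $\sqrt{1-k/k_1}$ for $k_1\ge4k/3$ [9] and $k_1/(4k-k_1)$ for $2\le k_1<4k/3$ [10]. It was recently extended to the LASSO [11]. For $q<1$, sharp bounds on $\delta_{2k}$ are given by [12, 13]. These results do not determine the recovery region for the pair of constants in (2).

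In this paper we show that this region has a curved boundary. The constant $\theta$ of [5] also controls vectors with overlapping supports, whereas the proof of (2) uses only disjoint ones. We use the overlap to obtain a one-parameter family of conditions. One end of the family contains (2), and the other end does not involve $\delta$. For example, if $k_1=k$ and $k_2\ge2k$, then for every $q$ it suffices that

$$\theta_{k,k_2}^2<\tfrac12+2\big(\tfrac12-\delta_k\big)_+^2,$$

and this is sharp for $\delta_k\ge1/3$. Our matching counterexamples cover every pair of orders admitted in [5] with $k_2\ge4k$, for $\delta_{k_1}$ above an explicit value.

We use several known tools. Averaging over sparse vectors comes from [9, 14]. The norm $N$ in the Appendix is the $k$-support norm [15] in the variational form of [16], and such norms were applied to isometry conditions in [17]. Counterexamples built on a kernel vector with two levels go back to [12] and [9].

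Section 2 states the results, Section 3 compares them numerically with (2), and Section 4 concludes. The proofs are in the Appendix.

## 2 Sharp robust recovery for the ℓ₂/ℓ_q-analysis problem

We use the same two constants as [5].

**Definition 1** The block $\Psi$-restricted isometry constant $\delta_{k_1}$ is the least $\delta\ge0$ such that
$$\big|\|\Phi\Psi x\|_2^2-\|\Psi x\|_2^2\big|\le\delta\|\Psi x\|_2^2$$
for all block $k_1$-sparse $x$. Values $\delta_{k_1}\ge1$ are allowed.

**Definition 2** The block $\Psi$-restricted orthogonality constant $\theta_{k_1,k_2}$ is the least $\theta\ge0$ such that
$$|\langle\Phi\Psi x_1,\Phi\Psi x_2\rangle-\langle\Psi x_1,\Psi x_2\rangle|\le\theta\|x_1\|_2\|x_2\|_2$$
for all block $k_1$-sparse $x_1$ and block $k_2$-sparse $x_2$. The supports may overlap.

**Definition 3** Let $k_1\ge k$, and put $r=k_1/k-1$, $b=k_2/k$ and $s=b-1$. For real $\nu\ge1$ write $\alpha=\nu^{-1/q}$ and $w=(\nu-r)_+$. For $0\le\lambda\le1$ set

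$$V_\lambda(\nu)=\inf\left\{(1-\lambda)^2\Big(\frac1{\pi_1}+\frac{r\alpha^2}{\pi_2}\Big)+\frac{w\alpha^2}{\pi_3}:\ \pi\in(0,1]^3,\ \pi_1+r\pi_2+w\pi_3\le b\right\},$$

$$\Lambda(\lambda)^2=\sup_{\nu\ge1}\frac{V_\lambda(\nu)}{1+r\alpha^2}.$$

The number $\Lambda(\lambda)$ is finite because $w\alpha\le1$. It depends on the orders only through $k_1/k$ and $k_2/k$. We write $\sigma_k(f)$ for the ℓ₂/ℓ_q quasi-norm of $\Psi^Tf$ after its $k$ largest blocks are removed.

**Theorem 1** *Let $0<q\le1$, $k_1\ge k\ge1$ and $k_2\ge1$. Suppose that for some $\lambda\in[0,1]$*

$$\lambda\,\delta_{k_1}+\Lambda(\lambda)\,\theta_{k_1,k_2}<1. \tag{3}$$

*Put $\gamma=\Lambda(\lambda)\theta_{k_1,k_2}/(1-\lambda\delta_{k_1})<1$ and $M=1+\min\{\delta_{k_1},\theta_{k_1,k_1}\}$. Then every solution $f^\sharp$ of (1) satisfies*

$$\|f-f^\sharp\|_2\le C_1\epsilon+C_2\frac{\sigma_k(f)}{k^{1/q-1/2}}, \tag{4}$$

*where*

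$$C_1=\frac{2\sqrt{3M}}{(1-\lambda\delta_{k_1})(1-\gamma^q)},\qquad C_2=2^{1/q}\Big(1+\frac{\sqrt3\,\gamma}{(1-\gamma^q)^{1/q}}\Big).$$

To make (3) explicit, define for $k\le k_1\le k_2$ and $k_2>k$

$$F_1(\nu)=\frac{\nu^{2/q}+r}{\nu^{2/q}+\nu},\qquad F(\nu)=\frac{\nu^{2/q}+r}{\nu^{2/q}+\max\{\nu,\nu^2/s\}},$$

$$\rho=\min_{\nu\ge1}F_1(\nu),\qquad\kappa=\inf_{\nu\ge1}F(\nu),\qquad\Theta(\delta)=\sqrt{\kappa+\frac{(\kappa-\delta)_+^2}{1-\kappa}}.$$

Then $0<\kappa\le\rho<1$.

**Corollary 1** *Each of the following conditions implies a bound (4) with $M\le2$.*

*(a) $k\le k_1\le k_2$, $k_2>k$ and $\theta_{k_1,k_2}<\Theta(\delta_{k_1})$. In particular, $\theta_{k_1,k_2}<\sqrt\kappa$ suffices for these orders, whatever $\delta_{k_1}$ is.*

*(b) $k_1\ge k$ and $\delta_{k_1}+t_*\theta_{k_1,k_2}<1$, where*
$$t_*^2=\sup_{\nu\ge1}\frac{\max\{w,w^2/b\}}{\nu^{2/q}+r}.$$
*Moreover $t_*\le t$ whenever $8(k_1-k)\le k_2$. Thus the hypotheses of [5] imply (3).*

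*(c) $k_1\le k$ and $\theta_{k_1,k_2}<\sqrt{k_1\min\{k_2,2k\}}/(2k)$. Here the constants in (4) are those for the orders $(k,k_2)$.*

We say that $(\Phi,\Psi)$ *fails at sparsity $k$* if some $f$ with block $k$-sparse $\Psi^Tf$ is not the unique solution of (1) for $y=\Phi f$ and $\epsilon=0$. As in [9], sharpness refers to conditions that are valid for all $k$ with the ratios of the orders fixed.

**Theorem 2** *Fix $0<q\le1$ and a block length $d$.*

*(i) Let $k\le k_1\le k_2$ and $k_2>k$. Suppose that $\kappa=\rho$, which holds whenever $k_2\ge4k_1-2k$. For every $\delta\ge\kappa/(2-\kappa)$ there are pairs $(\Phi_j,\Psi_j)$ failing at sparsity $jk$, $j=1,2,\dots$, with*
$$\limsup_j\delta_{jk_1}\le\delta,\qquad\limsup_j\theta_{jk_1,jk_2}\le\Theta(\delta).$$

*(ii) Let $k_1\ge k$ and $k_2\ge k_1+2k$. There are pairs failing at sparsity $jk$ with*
$$\limsup_j\theta_{jk_1,jk_2}\le\sqrt\kappa.$$
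*If $q=1$ or $k_1\le2k$, it is enough that $k_2\ge k_1+k$.*

*(iii) Let $k_1\le k$. There is a pair failing at sparsity $k$ with $\theta_{k_1,k_2}=\sqrt{k_1\min\{k_2,2k\}}/(2k)$.*

**Remark 1** With $p=2/q$, the derivative $F_1'$ has the sign of the increasing function $(p-1)\nu-pr-r\nu^{1-p}$. Hence for $k_1\le4k/(2+q)$ the minimum is at $\nu=1$ and $\rho=k_1/(2k)$. In that case the proof of (i) needs no limit, and $j=1$ already gives the stated bounds. For $q=1$,

$$\kappa=\min\Big\{\rho,\,1-\frac{k}{k_2}\Big\},\qquad \rho=\begin{cases}(1+r)/2,& r\le1/3,\\ 2(\sqrt{r^2+r}-r),& r\ge1/3.\end{cases}$$

**Remark 2** The restriction on $\delta$ in (i) cannot be removed in general. Suppose that $k_1\ge2$, and that $q=1$ or $k_1\le4k/3$. Then $\rho/(2-\rho)$ is the threshold of [9, 10] quoted in Section 1. Below it, noiseless recovery holds for every value of $\theta$ (Appendix A.5). So in these cases, if $\kappa=\rho$, the whole noiseless recovery region in the $(\delta,\theta)$-plane is determined up to its boundary.

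**Remark 3** For $\lambda=1$ our proof uses only disjoint supports. Since $t_*=1$ for $k_1=k_2=k$, it also recovers the condition $\delta_k+\theta_{k,k}<1$ of [8]. For $\lambda<1$ the overlap in Definition 2 is used, so there is no conflict with the sharpness proved in [8].

**Remark 4** Corollary 1 applies to frames for which every condition requiring a $\Psi$-isometry constant below 1 fails. Take $d=1$, $v=\tilde n^{-1/2}(1,\dots,1)^T$ and $\Phi^T\Phi=I-vv^T$. Let $\Psi=[\,I-\eta vv^T,\ \tilde n^{-1/2}v\,]$, where $(1-\eta)^2=1-1/\tilde n$. This is a tight frame whose last column lies in $\ker\Phi$, so $\delta_l=1$ for every $l\ge1$. However, $\theta_{k_1,k_2}\le\sqrt{k_1k_2}/\tilde n$.

## 3 Numerical comparisons and results

Table 1 evaluates $\sqrt\kappa$ for the orders and exponents tabulated in [5]. Each threshold is sharp by Theorem 2(ii). The last two rows lie outside the range $8(k_1-k)\le k_2$ required for (2). All values in this section are rounded down.

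**Table 1** Sharp thresholds on $\theta_{k_1,k_2}$ with no assumption on $\delta_{k_1}$

| $k_1$ | $k_2$ | $q=0.1$ | $q=0.5$ | $q=0.7$ | $q=1$ |
|---|---|---|---|---|---|
| $k$ | $3k$ | 0.707 | 0.707 | 0.707 | 0.707 |
| $k$ | $4k$ | 0.707 | 0.707 | 0.707 | 0.707 |
| $5k/4$ | $11k/4$ | 0.790 | 0.790 | 0.790 | 0.790 |
| $3k/2$ | $7k/2$ | 0.866 | 0.866 | 0.865 | 0.845 |
| $2k$ | $5k$ | 0.992 | 0.960 | 0.942 | 0.894 |

Table 2 compares the two recovery regions for $(k_1,k_2)=(k,4k)$. The bounds in its last row are sharp by Theorem 2(i).

**Table 2** Admissible bounds on $\theta_{k,4k}$

| $\delta_k$ | 1/3 | 0.4 | 0.5 | 0.7 | $\ge1$ |
|---|---|---|---|---|---|
| Condition (2), $q=0.5$ | 0.557 | 0.502 | 0.418 | 0.251 | none |
| Condition (2), $q=1$ | 0.666 | 0.600 | 0.500 | 0.300 | none |
| Corollary 1(a), all $q$ | 0.745 | 0.721 | 0.707 | 0.707 | 0.707 |

## 4 Conclusion and discussion

We have strengthened the recovery theorem of [5] in three ways.

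- Its linear condition is replaced by the weaker condition (3), valid for all $k_1\ge k$ and $k_2\ge1$.
- The new conditions are sharp in the ranges of Theorem 2, which answers the question of [5] in those ranges.
- The factor $\sqrt{(2k_1)^{1/q-1}+1}$ in its noise constant, which is unbounded in $k$ for $q<1$, no longer appears.

Two cases remain open. When $\kappa<\rho$, we have not determined the curved part of the boundary. When $k<k_1\le k_2<k_1+2k$, outside the cases of Theorem 2, we only know that the threshold on $\theta$ alone lies between the values of $\sqrt\kappa$ for $(k_1,k_2)$ and for $(k_1,k_1+2k)$.

## Appendix

Write $\delta=\delta_{k_1}$, $\theta=\theta_{k_1,k_2}$ and $G=\Psi^T(I-\Phi^T\Phi)\Psi$. For block $k_1$-sparse $u$ and block $k_2$-sparse $v$, the definitions and $\|\Psi u\|_2\le\|u\|_2$ give

$$\langle Gu,u\rangle\le\delta\|u\|_2^2,\qquad|\langle Gu,v\rangle|\le\theta\|u\|_2\|v\|_2,\qquad\|\Phi\Psi u\|_2^2\le M\|u\|_2^2. \tag{5}$$

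### A.1 Two lemmas

For a non-negative sequence $a$, let

$$N(a)^2=\inf\Big\{\sum_i a_i^2/\pi_i:\ 0\le\pi_i\le1,\ \sum_i\pi_i\le k_2\Big\},$$

where $0/0=0$ and $\pi_i>0$ is required when $a_i>0$. This is non-decreasing in each $a_i$. For a block vector $v$, $N(v)$ is computed from its block norms. Sequences are padded with zeros where necessary.

**Lemma 1** *If $u$ is block $k_1$-sparse and $v$ is arbitrary, then $|\langle Gu,v\rangle|\le\theta\|u\|_2N(v)$.*

*Proof.* The polytope $\{\pi\in[0,1]^m:\sum\pi_i\le k_2\}$ has 0–1 vertices. So an admissible $\pi$ is the mean of a random 0–1 vector $\chi$ with at most $k_2$ ones. The vector $Y$ with $Y[i]=\chi_iv[i]/\pi_i$ is block $k_2$-sparse, and

$$\mathbb EY=v,\qquad\mathbb E\|Y\|_2^2=\sum_i\|v[i]\|_2^2/\pi_i.$$

By (5), $|\langle Gu,v\rangle|\le\theta\|u\|_2(\mathbb E\|Y\|_2^2)^{1/2}$. Now minimize over $\pi$. ∎

**Lemma 2** *Let $c_1\ge c_2\ge\dots\ge0$ satisfy $\sum_{i>k}c_i^q\le\sum_{i\le k}c_i^q$. Put $a_i=(1-\lambda)c_i$ for $i\le k_1$ and $a_i=c_i$ for $i>k_1$. Then*
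$$N(a)^2\le\Lambda(\lambda)^2\sum_{i\le k_1}c_i^2.$$

*Proof.* Write $\Lambda=\Lambda(\lambda)$. We may assume $c\ne0$ and normalize so that $\sum_{i\le k}c_i^2=k$. Then $c_k\le1$ and $\sum_{i>k}c_i^q\le k$. For $\tau\ge0$ define

$$\phi(x)=\inf_{0<\pi\le1}\Big(\frac{x^2}{\pi}+\tau^2\pi\Big)=\begin{cases}2\tau x,&0\le x\le\tau,\\x^2+\tau^2,&x\ge\tau.\end{cases}$$

This is a concave function of $x^2$. Also $\psi(x)=\phi(x)/x^q$, with $\psi(0)=0$, is non-decreasing.

If $a$ has at most $k_2$ non-zero entries, take $\tau=0$ and $\pi_i=1$ on its support. Otherwise choose $\tau>0$ such that the numbers $\pi_i=\min\{1,a_i/\tau\}$ sum to $k_2$. In both cases

$$N(a)^2\le\sum_i\phi(a_i)-k_2\tau^2.$$

Let $\beta=c_{k_1}$. Jensen's inequality and the monotonicity of $\psi$ give

$$\sum_{i\le k}\phi(a_i)\le k\phi(1-\lambda),\qquad\sum_{i>k_1}\phi(a_i)\le\psi(\beta)\Big(k-\sum_{k<i\le k_1}c_i^q\Big).$$

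Set $H(x)=\phi((1-\lambda)x)-\Lambda^2x^2-\psi(\beta)x^q$. Given $\eta>0$, pick a positive $\alpha\in[\beta,1]$ with $H(\alpha)\ge\max_{[\beta,1]}H-\eta$. The $rk$ numbers $c_i$ with $k<i\le k_1$ lie in $[\beta,1]$. Therefore

$$\begin{aligned}\frac1k\Big(N(a)^2-\Lambda^2\sum_{i\le k_1}c_i^2\Big)\le{}&\phi(1-\lambda)+r\phi((1-\lambda)\alpha)+(1-r\alpha^q)\psi(\beta)-b\tau^2\\&-\Lambda^2(1+r\alpha^2)+r\eta.\end{aligned} \tag{6}$$

With $\nu=\alpha^{-q}$ and $w=(\nu-r)_+$, we have

$$(1-r\alpha^q)\psi(\beta)\le(1-r\alpha^q)_+\psi(\alpha)=w\phi(\alpha).$$

Take any $\pi$ admissible in Definition 3, and bound the three values of $\phi$ by $\phi(x)\le x^2/\pi_l+\tau^2\pi_l$, $l=1,2,3$. The total coefficient of $\tau^2$ is $\pi_1+r\pi_2+w\pi_3-b\le0$. Hence the first line on the right of (6) is at most $V_\lambda(\nu)\le\Lambda^2(1+r\alpha^2)$. The right side of (6) is thus at most $r\eta$, and we let $\eta\to0$. ∎

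### A.2 Proof of Theorem 1

Let $h=f^\sharp-f$, which we may assume non-zero, and let $z=\Psi^Th$. Order the blocks so that $c_i=\|z[i]\|_2$ is non-increasing, and write $\sigma=\sigma_k(f)$.

Feasibility gives $\|\Phi h\|_2\le2\epsilon$. If $T$ indexes the $k$ largest blocks of $\Psi^Tf$, minimality and the $q$-triangle inequality give $\|z_{T^c}\|_{2,q}^q\le\|z_T\|_{2,q}^q+2\sigma^q$. Consequently

$$\sum_{i>k}c_i^q\le\sum_{i\le k}c_i^q+2\sigma^q. \tag{7}$$

Let $u$ be the restriction of $z$ to its first $k_1$ blocks. Put $X=\|u\|_2>0$ and $Z=2^{1/q}k^{1/2-1/q}\sigma$. Since $\Psi z=h$,

$$\langle Gu,z\rangle=X^2-\langle\Phi\Psi u,\Phi h\rangle\ge X^2-2\epsilon\sqrt M\,X.$$

Splitting $z=\lambda u+(z-\lambda u)$ and using (5) and Lemma 1, we also have

$$\langle Gu,z\rangle\le\lambda\delta X^2+\theta X\,N(z-\lambda u).$$

For $i\le k$, increase $c_i$ to $(c_i^q+2\sigma^q/k)^{1/q}$. By (7), the new sequence satisfies the hypothesis of Lemma 2. By Minkowski's inequality in $\ell_{2/q}$, its first $k_1$ entries have Euclidean norm at most $(X^q+Z^q)^{1/q}$. Monotonicity of $N$ then gives $N(z-\lambda u)\le\Lambda(\lambda)(X^q+Z^q)^{1/q}$. Hence

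$$X\le\epsilon'+\gamma(X^q+Z^q)^{1/q},\qquad\epsilon'=\frac{2\sqrt M\,\epsilon}{1-\lambda\delta}.$$

If $\gamma>0$, convexity of $x^{1/q}$ with weights $\gamma^q$ and $1-\gamma^q$ yields

$$(X^q+Z^q)^{1/q}\le\gamma^{q-1}X+(1-\gamma^q)^{1-1/q}Z.$$

It follows that

$$X\le\frac{\epsilon'}{1-\gamma^q}+\frac{\gamma Z}{(1-\gamma^q)^{1/q}}, \tag{8}$$

and this also holds for $\gamma=0$.

Finally, (7) and $c_k\le X/\sqrt k$ give

$$\sum_{i>k}c_i^2\le c_k^{2-q}\Big(\sum_{i\le k}c_i^q+2\sigma^q\Big)\le X^2+X^{2-q}Z^q\le2X^2+Z^2.$$

Thus $\|h\|_2=\|z\|_2\le\sqrt3X+Z$, and (8) gives (4). ∎

### A.3 Proof of Corollary 1

**(a)** We first show that

$$\Lambda(\lambda)^2\le(1-\lambda)^2+\frac{1-\kappa}{\kappa}. \tag{9}$$

If $\nu<r$, then $\pi=(1,1,1)$ is admissible because $r\le s$. It gives $V_\lambda(\nu)\le(1-\lambda)^2(1+r\alpha^2)$. If $\nu\ge r$, take $\pi_1=1$ and $\pi_2=\pi_3=\pi_0:=\min\{1,s/\nu\}$. Then

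$$\begin{aligned}V_\lambda(\nu)&\le(1-\lambda)^2(1+r\alpha^2)+(\nu/\pi_0-r)\alpha^2\\&=(1+r\alpha^2)\Big((1-\lambda)^2+\frac1{F(\nu)}-1\Big).\end{aligned}$$

This proves (9).

Choose $\lambda=(\kappa-\delta)/(\kappa(1-\delta))$ if $\delta<\kappa$, and $\lambda=0$ otherwise. Substitution shows that

$$\frac{(1-\lambda\delta)^2}{(1-\lambda)^2+(1-\kappa)/\kappa}=\Theta(\delta)^2.$$

So $\theta<\Theta(\delta)$ implies (3). Either $\delta<\kappa$ or $\theta_{k_1,k_1}\le\theta<\sqrt\kappa$, and hence $M\le2$.

**(b)** Take $\lambda=1$. If $w=0$, then $V_1(\nu)=0$. Otherwise let $\pi_1,\pi_2\to0$ and $\pi_3\to\min\{1,b/w\}$ within the admissible set. This gives $\Lambda(1)\le t_*$, so (3) holds. Also $M\le1+\delta<2$.

To compare $t_*$ with $t$, assume $r/b\le1/8$ and fix $\nu\ge1$ with $\nu>r$. Put

$$x=w/b,\qquad A=2^{1/q-1},\qquad R=(r/b)^{1/q},\qquad W=\Big(\frac{1+r}{\nu+r}\Big)^{1/q}\le1.$$

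The power mean inequality gives $\nu^{2/q}+r\ge(1+r)/W^2$. Since $P_q=\max_{x\ge0}(\sqrt x-x^{1/q})$, we have $\max\{\sqrt x,x\}\le x^{1/q}+P_q$. Therefore

$$\Big(\frac{\max\{w,w^2/b\}}{\nu^{2/q}+r}\Big)^{1/2}\le\sqrt{\frac{k_2}{k_1}}\,\Big(W\big[x^{1/q}+(1+A)R\big]+W\big[P_q-(1+A)R\big]\Big).$$

The first square bracket is at most $A(x+2r/b)^{1/q}=A(k_1/k_2)^{1/q}/W$. The second is non-negative, because

$$(1+A)R\le8^{-1/q}+\tfrac12\,4^{-1/q}\le\tfrac14\le\tfrac12-4^{-1/q}\le P_q.$$

We may thus replace $W$ by 1 in front of the second bracket. This gives $t_*\le t$.

**(c)** First let $k_1=k$, and put $b'=\min\{b,2\}$. The choice $\pi_1=b'/2$, $\pi_3=b'/(2\nu)$ gives $\Lambda(0)^2\le4/b'$, which proves the claim in this case.

For $k_1<k$, apply Lemma 1 with the orders exchanged and with weights $k_1/k$ on a set of $k$ blocks. This gives the square-root lifting inequality (compare [6])

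$$\theta_{k,k_2}\le\sqrt{k/k_1}\,\theta_{k_1,k_2},$$

which reduces the claim to $k_1=k$. In the same way $\theta_{k,k}\le\max\{1,\sqrt{k/k_2}\}\,\theta_{k,k_2}<1$, so $M\le2$. ∎

### A.4 Proof of Theorem 2

Let $\nu\ge1$ with $\nu k$ an integer, and let $\alpha=\nu^{-1/q}$. Let $c$ consist of $k$ entries equal to 1 (the head) and $\nu k$ entries equal to $\alpha$ (the tail).

Suppose that $G$ is symmetric, $G\preceq I$ and $Gc=c$. Take $\Psi=I$ and $\Phi^T\Phi=I-G$. Since $I-G$ is singular, $\Phi$ can be chosen with fewer rows than columns. The head of $c$ and the negative of its tail have the same measurements and the same $\ell_q$ quasi-norm. Hence the pair fails at sparsity $k$. For $d>1$, replace $G$ by $G\otimes e_1e_1^T$, which leaves both constants unchanged.

The bounds below depend only on $r,s,q$ and $\nu$, and are continuous in $\nu$. For a real $\nu$, we apply them to the orders $(jk,jk_1,jk_2)$ with $\nu_j=\lceil jk\nu\rceil/(jk)$. It is therefore enough to evaluate the bounds at real $\nu$.

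**(iii)** Take $\nu=1$ and $G=cc^T/(2k)$. An $l\times l'$ submatrix has norm $\sqrt{ll'}/(2k)$, which gives the stated value.

**(i)** Let $\nu$ minimize $F_1$, and note that $\nu>r$. Put $\hat c=c/\|c\|_2$. The squares of its $k_1$ largest entries sum to $F_1(\nu)=\rho=\kappa$. Set

$$\mu=-\frac{(\rho-\delta)_+}{1-\rho},\qquad G=\mu I+(1-\mu)\hat c\hat c^T,$$

where $\delta$ now denotes the number prescribed in (i). The assumption $\delta\ge\rho/(2-\rho)$ gives $|\mu|\le\min\{\delta,1\}$. Clearly $G\preceq I$ and $Gc=c$.

A $k_1$-sparse unit vector $u$ satisfies $\langle u,\hat c\rangle^2\le\rho$. Hence

$$-\delta\le\mu\le\langle Gu,u\rangle\le\mu+(1-\mu)\rho\le\delta,$$

$$\|Gu\|_2^2\le\mu^2+(1-\mu^2)\rho=\Theta(\delta)^2.$$

These are the required bounds on the two constants.

It remains to show that $\kappa=\rho$ when $k_2\ge4k_1-2k$, that is, when $s\ge1+4r$. Let $p=2/q\ge2$ and $\nu_0=1+2r\le s$. Then

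$$\frac{\nu_0^p+r}{s^p}\le\frac{\nu_0^2+r}{s^2}=\frac{(1+r)(1+4r)}{s^2}\le\frac{1+r}{s}.$$

It follows that $1/\rho-1\ge(\nu_0-r)/(\nu_0^p+r)\ge s^{1-p}$. For $\nu\ge s$ we have $1/F(\nu)-1\le\nu^{2-p}/s\le s^{1-p}$, so $F(\nu)\ge\rho$. For $\nu\le s$ we have $F(\nu)=F_1(\nu)\ge\rho$. Thus $\kappa=\rho$.

**(ii)** If $\kappa=\rho$, use (i) with $\delta=\rho$. So assume $\kappa<\rho$, and note that $s\ge r+1$ in all cases. For $q<1$, $F$ attains its infimum at a stationary point $\nu^*>s$. For $q=1$, the infimum is approached as $\nu\to\infty$.

*Construction.* For $\nu>s$ put

$$L=\nu\alpha\le1,\qquad\tau=L/s>\alpha,\qquad D=s\tau-r\alpha\in(0,1],\qquad K=F(\nu)=\frac{1+r\alpha^2}{1+s\tau^2}<1,$$

$$\xi=\frac{1-K}{D},\qquad\zeta=\frac{\alpha-\xi}{L},\qquad B=\begin{pmatrix}1-\xi L&\xi\\\xi&\zeta\end{pmatrix}.$$

Let $G$ have the constant entries $B_{11}/k$, $\xi/k$ and $\zeta/k$ in its head–head, mixed and tail–tail parts. Then $Gc=c$, and $G$ has rank at most 2. Its remaining possibly non-zero eigenvalue is $\operatorname{tr}G-1=1-\xi L-\xi/\alpha<1$. So $G\preceq I$.

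We have

$$B\binom1{s\tau}=\binom1\alpha,\qquad B\binom1{r\alpha}=K\binom1\tau. \tag{10}$$

Three of these four scalar equations are immediate, and the last follows from the symmetry of $B$. Put $\omega=(\tau-\alpha)/D>0$. Taking determinants in (10), and then multiplying (10) by the adjugate of $B$, gives

$$\det B=-K\omega,\qquad\zeta-\xi\alpha=-K\omega,\qquad\zeta-\xi\tau=-\omega. \tag{11}$$

Moreover

$$s\omega=1-(s-r)\alpha/D\le1-\alpha,\qquad s\tau\le1. \tag{12}$$

*Reduction to four cases.* Consider a submatrix of $G$ with $kx_1$ head rows, $kx_2$ tail rows, $ky_1$ head columns and $ky_2$ tail columns. Its squared norm is

$$Q(x,y)=\big\|\operatorname{diag}(x)^{1/2}B\operatorname{diag}(y)^{1/2}\big\|^2.$$

For fixed $x$, this is the largest eigenvalue of a linear combination of positive semidefinite matrices with coefficients $y_1,y_2$. So it is convex and non-decreasing in $y$, and likewise in $x$. The constraints are $x_1,y_1\le1$, $x_1+x_2\le1+r$ and $y_1+y_2\le1+s$. Hence $\theta_{k_1,k_2}^2$ is at most the largest of the four values of $Q$ with

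$$x\in\{(1,r),(0,1+r)\},\qquad y\in\{(1,s),(0,1+s)\}.$$

We show that each is at most $K$, at $\nu=\nu^*$ if $q<1$ and at every $\nu>s$ if $q=1$.

*Case 1: $x=(1,r)$, $y=(1,s)$.* By (10), the matrix defining $Q$ maps $(1,\sqrt s\,\tau)^T$ to $(1,\sqrt r\,\alpha)^T$. Its transpose maps the latter vector to $K(1,\sqrt s\,\tau)^T$. So one squared singular value is $K$. By (11) and (12), the other is $Krs\omega^2\le K$.

*Case 2: $x=(1,r)$, $y=(0,1+s)$.* Here $Q=(1+s)(\xi^2+r\zeta^2)$. By (10) and (11),

$$(1+r\alpha^2)(\xi^2+r\zeta^2)=(\xi+r\alpha\zeta)^2+r(\zeta-\xi\alpha)^2=K^2(\tau^2+r\omega^2).$$

So $Q\le K$ is equivalent to $\tau^2+r(1+s)\omega^2\le1$. This follows from $\tau,\omega\le1/s$ and $r\le s-1$.

*Case 3: $x=(0,1+r)$, $y=(1,s)$.* Here $Q=(1+r)(\xi^2+s\zeta^2)$, and similarly

$$(1+s\tau^2)(\xi^2+s\zeta^2)=\alpha^2+s\omega^2.$$

So $Q\le K$ is equivalent to $\alpha^2+s(1+r)\omega^2\le1$. By (12), the left side is at most $\alpha^2+(1-\alpha)^2\le1$.

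*Case 4: $x=(0,1+r)$, $y=(0,1+s)$.* Here $Q=(1+r)(1+s)\zeta^2$. By (11), $\zeta\le\xi\tau\le\xi$. If also $\zeta\ge-\xi$, then $Q$ is at most its value in Case 2. The inequality $\zeta\ge-\xi$ is equivalent to

$$\xi(1-L)\le\alpha. \tag{13}$$

We treat the three hypotheses of (ii) in turn.

- Let $s\ge r+2$. We may assume $\zeta<0$. Then (11) and (12) give $|\zeta|\le K/s$, so $Q\le K^2(s^2-1)/s^2\le K$.
- Let $q=1$. Then $L=1$, and (13) holds.
- Let $q<1$ and $r\le1$. The equation $F'(\nu^*)=0$ reads $r\alpha^2=(1-q)Ks\tau^2$. Since $1-K=Ks\tau^2-r\alpha^2$ and $D=(\nu-r)\alpha$, we obtain
$$\xi=\frac q{1-q}\cdot\frac{r\alpha}{\nu-r}.$$
Also $1-L\le\frac{1-q}q\ln\nu$ and $r\ln\nu\le\nu-1\le\nu-r$. Together these give (13).

For $q<1$ we now let $\nu_j\to\nu^*$, and for $q=1$ we let $\nu_j\to\infty$. In both cases $\limsup_j\theta_{jk_1,jk_2}^2\le\kappa$. ∎

### A.5 Proof of the assertion in Remark 2

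By [9, 10], a matrix whose classical isometry constant of order $k_1\ge2$ is below the threshold quoted in Section 1 recovers every $k$-sparse vector uniquely by $\ell_1$ minimization. By Remark 1, this threshold equals $\rho/(2-\rho)$ in the stated cases.

Suppose that $\delta_{k_1}$ is below it, that $\epsilon=\sigma=0$, and that $h\ne0$, in the notation of A.2. Let the $i$th column of $U$ be a unit vector supported on block $i$, chosen so that $Uc=z$. We have $G\preceq I$ and $Gz=z$. Hence $(I-U^TGU)^{1/2}$ annihilates $c$ and has classical isometry constant at most $\delta_{k_1}$. The null space property gives $\sum_{i>k}c_i>\sum_{i\le k}c_i$. Then

$$\sum_{i>k}c_i^q\ge c_k^{q-1}\sum_{i>k}c_i>c_k^{q-1}\sum_{i\le k}c_i\ge\sum_{i\le k}c_i^q,$$

which contradicts (7). ∎

## References

1. D. L. Donoho, Compressed sensing. *IEEE Trans. Inf. Theory* **52**(4), 1289–1306 (2006)
2. E. J. Candès, J. Romberg, T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory* **52**(2), 489–509 (2006)
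3. E. J. Candès, Y. C. Eldar, D. Needell, P. Randall, Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.* **31**(1), 59–73 (2011)
4. Y. Wang, J. Wang, Z. Xu, A note on block-sparse signal recovery with coherent tight frames. *Discrete Dyn. Nat. Soc.* **2013** (2013)
5. X. Luo, W. Yang, J. Ha, X. Ai, X. Tian, Non-convex block-sparse compressed sensing with coherent tight frames. *EURASIP J. Adv. Signal Process.* **2020**, 2 (2020)
6. T. T. Cai, L. Wang, G. Xu, New bounds for restricted isometry constants. *IEEE Trans. Inf. Theory* **56**(9), 4388–4394 (2010)
7. J. Lin, S. Li, Y. Shen, New bounds for restricted isometry constants with coherent tight frames. *IEEE Trans. Signal Process.* **61**(3), 611–621 (2013)
8. T. T. Cai, A. Zhang, Compressed sensing and affine rank minimization under restricted isometry. *IEEE Trans. Signal Process.* **61**(13), 3279–3290 (2013)
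9. T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory* **60**(1), 122–132 (2014)
10. R. Zhang, S. Li, A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$. *IEEE Trans. Inf. Theory* **64**(3), 1699–1705 (2018)
11. R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018 (2026)
12. M. E. Davies, R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inf. Theory* **55**(5), 2203–2214 (2009)
13. R. Zhang, S. Li, Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization. *Appl. Comput. Harmon. Anal.* **47**(3), 566–584 (2019)
14. G. Xu, Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals. arXiv:1305.6021 (2013)
15. A. Argyriou, R. Foygel, N. Srebro, Sparse prediction with the $k$-support norm. *Adv. Neural Inf. Process. Syst.* **25** (2012)
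16. A. M. McDonald, M. Pontil, D. Stamos, New perspectives on $k$-support and cluster norms. *J. Mach. Learn. Res.* **17** (2016)
17. Y. Traonmilin, R. Gribonval, Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all. *Appl. Comput. Harmon. Anal.* **45**(1), 170–205 (2018)
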